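# Optimal Regret in POMDPs with Privileged Information by Auditing Forecasts

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner in a partially observed environment is often shown part of the hidden state during training. Assuming that this part determines the transitions, Xie et al. (2024) state a Bayesian regret bound of $\widetilde O(T^2SA\sqrt{IL})$ over $L$ episodes of length $T$, with $S$ hidden states, $A$ actions, $I$ privileged values and a known observation model. We determine the optimal rate and also allow an unknown observation model with $O$ observations. When rewards are functions of the variables recorded in training, the minimax and worst-case Bayesian regret are
$$\widetilde\Theta\Big(T\sqrt{L\,\big(SO+SIA+I^{3/2}A\sqrt O\big)}\Big)$$
for all $L\ge I^2AO$, under mild conditions on the sizes. The first two terms count parameters. The third is the cost of testing whether an action leads to a hidden state that has not yet been modeled. With a known observation model the rate is $\widetilde\Theta(T\sqrt{LSIA})$ for every $L$. The main tool is a bound, valid for every prior, in which the information gained about the environment is added to a measure of exploration difficulty instead of being multiplied by it. We also improve the earlier bound for arbitrary unknown rewards on the hidden state.

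## 1. Introduction

Training facilities usually know more than the agents they train, but they seldom know everything. Consider a warehouse robot that must navigate from camera images. During training, a motion-capture system records its pose, which is enough to predict where each motor command will take it. The system does not record glare or camera shake, although both affect what the robot sees. The learner has to work out these factors for itself.

Xie et al. (2024) formalize this situation by assuming that the privileged signal is a function of the hidden state that suffices to predict the next state. Their analysis has the form
$$\text{regret}\le\sqrt{L\times\text{information ratio}\times\text{information gained}}.$$
The information ratio grows with the number of state-action pairs, and the information gained grows with the number of parameters. Such a bound therefore charges the learner for learning the entire model again at every state-action pair.

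This charge is avoidable. A robot that has learned what glare looks like in one aisle need only *check* its predictions in the next. Checking a distribution on $Y$ outcomes takes about $\sqrt Y$ samples, whereas learning it takes about $Y$. Our algorithm, *audited-forecast optimism* (AFO), trains one forecaster on all the data. It measures the forecaster's error at each privileged state-action pair on held-out samples, and explores optimistically within the measured error.

Our main contribution is a regret bound for AFO in which learning is paid for once and only checking is repeated, together with a lower bound showing that both costs are necessary. The table omits logarithmic factors.

| Observation model | Rewards | Xie et al. (2024) | This paper |
|---|---|---|---|
| Unknown | Assumption 3.2 | not covered | $T\sqrt{L(SO+SIA+I^{3/2}A\sqrt O)}$ for $L\ge I^2AO$, optimal |
| Known | Assumption 3.2 | $\sqrt{LT^4S^2IA^2}$ | $\sqrt{LT^2SIA}$, optimal |
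| Known | any unknown $r(s,a)$ | $\sqrt{LT^4S^2IA^2}$ | $\sqrt{LT^3SIA^2\min\{S,A\}}$ |

## 2. Related Work

The closest result is Theorem 5.2 of Xie et al. (2024), which adapts information-directed sampling (Russo & Van Roy, 2014; Hao & Lattimore, 2022). Lee et al. (2023) and Cai et al. (2024) assume that the *whole* hidden state is revealed in training. Zhou et al. (2023) obtain nearly horizon-free bounds for latent MDPs under the same kind of feedback. Such methods can be applied here by treating the pair of privileged value and observation as the state. Doing so ignores the structure shared across actions and leaves a kernel with about $I^2AO$ entries. Methods for general model classes do use shared structure, but they multiply the size of the class by an exploration coefficient (Foster et al., 2021; Wang et al., 2024). The sharp results for fully observed MDPs (Azar et al., 2017; Goo & Hong, 2026; Zamir et al., 2026) do not cover policies that must act on histories.

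Our audit builds on confidence balls obtained by estimating an estimator's risk on a second sample (Robins & van der Vaart, 2006), and on the learn-then-test method of Acharya et al. (2015). Pooled learning followed by local tests also appears in collaborative PAC learning (Blum et al., 2017). We use several standard tools: optimism with doubling (Jaksch et al., 2010), the total-variance argument (Azar et al., 2017; Zhou et al., 2023), averaged Bayesian forecasts (Yang & Barron, 1999), likelihood confidence sets (Liu et al., 2022) and the elliptical potential (Abbasi-Yadkori et al., 2011).

Chen et al. (2023) introduced uniformity testing (Paninski, 2008) into lower bounds for revealing POMDPs. They obtained a $\sqrt O$ factor in the sample complexity, against upper bounds linear in $O$. Our lower bound adapts their idea and the label-guessing construction of Lee et al. (2023). Our upper bound shows that, with privileged information, this testing rate is attainable.

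## 3. Preliminaries and Problem Setup

A tabular POMDP $\mathcal E$ has hidden states $\mathcal S$, actions $\mathcal A$, observations $\mathcal O$, transitions $p$, emissions $f(o\mid s)$ and rewards in $[0,1]$. A policy chooses $a_t$ from the history $(o_1,a_1,r_1,\dots,o_t)$. Let $\mathcal J(\pi,\mathcal E)$ be its expected return over $T$ steps, and let $\pi^*$ be the best such policy. An algorithm that deploys $\pi^1,\dots,\pi^L$ has regret
$$\mathcal R(L,\mathcal E)=\mathbb E\sum_{\ell=1}^L\big[\mathcal J(\pi^*,\mathcal E)-\mathcal J(\pi^\ell,\mathcal E)\big].$$
Its Bayesian regret $\mathcal{BR}(L)$ is the average of this quantity over a prior on $\mathcal E$.

### 3.1. Privileged Information

After each episode the learner is shown values $i_1,\dots,i_T\in\mathcal I$. It is never shown the hidden states. We write $S,I,A,O$ for the sizes of the four sets, with $I\le S$.

**Assumption 3.1** (Xie et al., 2024, Assumption 5.1). There is a map $g$ with $i_t=g(s_t)$, and $p(\cdot\mid s,a)$ depends on $s$ only through $g(s)$.

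Call $x_t=(i_{t-1},a_{t-1})$ the *row* of step $t$, with a special row $x_1=\bot$ for the initial distribution. Call $y_t=(i_t,o_t)$ its *outcome*. There are $X=IA+1$ rows and $Y=IO$ outcomes. Given the past, $y_t$ has law $K_{x_t}$, where
$$K_x(i,o)=\sum_{s:\,g(s)=i}p(s\mid x)\,f(o\mid s).\tag{1}$$
We refer to $(f,g)$ as the observation model.

### 3.2. Rewards and the Earlier Bound

Xie et al. (2024) place a prior on the transitions and rewards only. For an oracle version of their algorithm PROBE, they state
$$\mathcal{BR}(L)\le\sqrt{8LT^4S^2A^2I\log(LTS)}.\tag{2}$$
Their proof takes the reward to carry no information about the environment once the privileged history is given. Most of our results use a condition of the same kind.

**Assumption 3.2.** Either $r_t=r(i_t,o_t,a_t)$ for a known function $r$, or $r_t=r(i_t,a_t)$ for an unknown function $r$.

The statement of (2) allows any deterministic reward $r(s,a)$, so we treat that case as well.

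## 4. Audited-Forecast Optimism

AFO has two components: a forecaster that shares data across rows (Section 4.1) and an audit that measures its error on a single row (Section 4.2). When the observation model is known, a likelihood test replaces both (Section 4.3).

### 4.1. Forecasting

Number all steps of all episodes by $j=1,\dots,LT$. A *forecaster* outputs a distribution $q_j$ for $y_j$ using only the data from earlier steps. Its loss is
$$\mathcal C(\mathcal E)=\mathbb E\Big[\sum_{j}\mathrm{KL}(K_{x_j}\,\|\,q_j)\,\Big|\,\mathcal E\Big].$$
The *posterior forecaster* outputs the posterior predictive distribution under the given prior. The *tabular forecaster* applies Bayes' rule to the likelihood $\prod_jK_{x_j}(y_j)$ in model (1). It starts from independent uniform distributions on $g$, on each $p(\cdot\mid x)$ and on each $f(\cdot\mid s)$.

### 4.2. Auditing a Forecast

Let $k=\lceil 8\log(3XYL^2T)\rceil$. Divide the visits to each row into consecutive blocks $m=0,1,\dots$ of sizes $k2^m$. The *open* block of a row is the one that will contain its next visit.

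Audit $(x,m)$ uses blocks $m$ and $m+1$ of row $x$. Let $\bar q$ be the average forecast on block $m$, and let $\bar K$ be the empirical distribution of that block. Define
$$\lambda=2^{-m},\qquad w(y)=\bar q(y)+\bar K(y)+\lambda,\qquad \langle v,v'\rangle_w=\sum_y\frac{v(y)v'(y)}{w(y)}.$$
Split block $m+1$ into $2k$ consecutive groups of size $2^m$, with empirical distributions $\widehat K_1,\dots,\widehat K_{2k}$. The audit computes
$$\rho=2\operatorname*{median}_{1\le n\le k}\big\langle \widehat K_{2n-1}-\bar q,\ \widehat K_{2n}-\bar q\big\rangle_w+24\lambda\sqrt Y$$
and returns the set of distributions $K'$ with $\|K'-\bar q\|_w^2\le\rho$.

Multiplying two independent residuals removes the bias of order $\lambda Y$ that a squared residual would have. Including $\bar K$ in $w$ keeps the radius small even when the forecast badly underestimates a rare outcome.

**Algorithm 1 (AFO).** In each episode $\ell$:

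1. For each row $x$, let $m$ be its open block. If $m\ge2$, let $\mathcal K^\ell_x$ be the set returned by audit $(x,m-2)$. Otherwise let it contain all distributions.
2. Consider all kernels with $K'_x\in\mathcal K_x^\ell$ for every $x$, and all reward functions $r'$ allowed by Assumption 3.2 that agree with the data. Choose $K'$, $r'$ and a deterministic policy $\pi^\ell$ that maximize the expected return to within $1/L$. If there is no candidate, choose any deterministic policy.
3. Run $\pi^\ell$, receive $i_{1:T}$, and pass the steps to the forecaster in order.

### 4.3. Known Observation Models

Suppose that $f$ and $g$ are known. For $y=(i,o)$ put $\phi_y(s)=\mathbf 1[g(s)=i]f(o\mid s)$, so that $K_x(y)=\langle p(\cdot\mid x),\phi_y\rangle$.

Fix a row $x$ and an action $a$. At the $j$th visit to $x$, let $B_j$ be the set of outcomes after which the current policy would play $a$. This set is determined before the outcome $y$ is drawn. Record $z_j=(y,\text{reward})$ if $y\in B_j$, and $z_j=y$ otherwise. A candidate $\theta=(p',r')$, consisting of a distribution on $\mathcal S$ and a vector in $[0,1]^{\mathcal S}$, gives the record the law
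$$P^j_\theta(y,v)=\sum_{s:\,r'(s)=v}p'(s)\phi_y(s)\quad(y\in B_j),\qquad P_\theta^j(y)=\langle p',\phi_y\rangle\quad(y\notin B_j).$$
The candidate *passes* if $\sum_j\log P^j_\theta(z_j)$ is within $1+\iota$ of its supremum over candidates, where
$$\iota=S\log\big((S+1)(SLT+1)\big)+\log(2LXA).$$

We use this test in two ways.

- **Variant (a)**, under Assumption 3.2, runs the test with every $B_j$ replaced by $\emptyset$. The passing candidates define $\mathcal K_x^\ell$ in Algorithm 1.
- **Variant (b)**, for general rewards, plans as in step 2 over all POMDPs $(p',r')$ such that $(p'(\cdot\mid x),r'(\cdot,a))$ passes for every $(x,a)$.

## 5. Theoretical Analysis of AFO

**Notation.** We write $\lesssim$ and $\gtrsim$ for inequalities up to universal constants. Let $\mathcal D$ be all the data from $L$ episodes, let $\mathbb I$ denote mutual information, and put
$$\Lambda=\log(2LTIAO),\qquad\Lambda_0=\log(2LTSA),\qquad D=SO+SIA+I^{3/2}A\sqrt O.$$

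**Regret bounds.** Our first result separates the cost of learning from the cost of checking. It does not involve $S$.

**Theorem 5.1.** *Under Assumptions 3.1 and 3.2, AFO with any forecaster satisfies*
$$\mathcal R(L,\mathcal E)\lesssim T\sqrt{\big(L+\Lambda^2XY\big)\big(\mathcal C(\mathcal E)+\Lambda^2X\sqrt Y\big)}.$$
*For every prior, AFO with the posterior forecaster satisfies*
$$\mathcal{BR}(L)\lesssim T\sqrt{\big(L+\Lambda^2XY\big)\big(\mathbb I(\mathcal E;\mathcal D)+\Lambda^2X\sqrt Y\big)}.$$

The tabular forecaster gives a guarantee in every environment, and hence under every prior.

**Theorem 5.2.** *Under Assumptions 3.1 and 3.2, with $p$, $f$ and $g$ all unknown, AFO with the tabular forecaster satisfies*
$$\mathcal R(L,\mathcal E)\lesssim T\Lambda\sqrt{\big(L+\Lambda^2I^2AO\big)D}.$$

With a known observation model, as in (2), the dependence on $O$ disappears.

**Theorem 5.3.** *Suppose that Assumption 3.1 holds and that $f$ and $g$ are known.*

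*(a) Under Assumption 3.2, variant (a) satisfies $\mathcal R(L,\mathcal E)\lesssim T\Lambda_0\sqrt{LSIA}$.*

*(b) For any unknown $r:\mathcal S\times\mathcal A\to[0,1]$, variant (b) satisfies $\mathcal R(L,\mathcal E)\lesssim T^{3/2}\Lambda_0\sqrt{LSIA^2\min\{S,A\}}$.*

Up to logarithmic factors, part (a) improves (2) by $T\sqrt{SA}$, and part (b) improves it by $\sqrt{T\max\{1,S/A\}}$.

**Lower bound.** Every term of $D$ is necessary.

**Theorem 5.4.** *Let $A,O\ge2$, $I\ge64(\log_2A)^2$, $2I\le S\le I\min\{O,IA\}$ and $T\ge4\log_2(IA)$. For every $L$ there is a prior on POMDPs satisfying Assumption 3.1, with a known reward depending only on $i_t$, under which every algorithm has*
$$\mathcal{BR}(L)\gtrsim\frac{T}{\log_2A}\min\big\{L,\sqrt{LD}\big\}.$$
*If $f$ and $g$ are required to be known, the same holds with $SIA$ in place of $D$.*

In this range, Theorem 5.2 is optimal up to logarithms for $L\ge I^2AO$. Theorem 5.3(a), together with the trivial bound $LT$, is optimal up to logarithms for every $L$. The upper limit on $S$ costs nothing in Theorem 5.2, because every kernel has the form (1) with $I\min\{O,X\}$ states, indexed by $(i,o)$ or by $(i,x)$.

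For example, let $O=A=n$ and let $S$ and $I$ be polylogarithmic in $n$. The model has about $n$ parameters and its kernel has about $n^2$ entries. The optimal regret corresponds to neither count, since $D$ is about $n^{3/2}$.

The four theorems are proved in Appendices A to D.

## 6. Discussion

When privileged information predicts the dynamics but leaves part of the state hidden, the learner must fit a shared model and verify it wherever it is used. We have shown that these costs add, and that their sum gives the optimal regret.

**Limitations and future work.** Our guarantees concern AFO and do not sharpen the analysis of PROBE itself. They are statistical, since step 2 requires optimistic POMDP planning. With an unknown observation model, our bounds do not match for $D\ll L\ll I^2AO$. The difficulty of tolerant testing with few samples (Canonne et al., 2022) suggests that closing this gap will need more than a KL guarantee on the forecaster. For general rewards $r(s,a)$, the factor $A^2$ in Theorem 5.3(b) is necessary (Remark D.2), but we do not know the optimal rate.

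## A. Proof of Theorem 5.1

Fix the environment. We may generate an independent i.i.d. sequence from $K_x$ for each row $x$, and let successive visits to that row read successive entries. Let $M=\log_2(LT+1)$. No row completes more than $M$ blocks. Write $\mathsf h^2(P,Q)=\sum(\sqrt P-\sqrt Q)^2$, and recall that $\mathsf h^2\le\mathrm{KL}$ for distributions.

Say that a set $\mathcal K$ has *width* $(\rho,\eta)$ at row $x$ if it contains $K_x$ and, for all $K'\in\mathcal K$ and all functions $V$ of the outcome with values in $[0,1]$,
$$|K'V-K_xV|\le5\sqrt{\rho\,(\operatorname{Var}_{K_x}V+\eta)}+2\rho.\tag{3}$$
The set of all distributions has width $(1,0)$.

**Lemma A.1.** *Except with probability $3Ye^{-k/8}$, audit $(x,m)$, if completed, returns a set of width $(\rho,\lambda Y)$ with*
$$0\le\rho\le12\,\mathrm{KL}(K_x\|\bar q)+48\lambda\sqrt Y.$$

*Proof.* Write $K=K_x$.

*Weights.* The count $N$ of an outcome $y$ in block $m$ is binomial with mean $\mu=kK(y)/\lambda$. Markov's inequality applied to $2^N$ and $e^{-N}$ gives
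$$\mathbb P(N>2\mu+k)\le2^{-k},\qquad\mathbb P\big(N<(\mu-k)/2\big)\le e^{-k/2}.$$
So, except with probability $2Ye^{-k/2}$, we have $\tfrac12(K+\lambda)\le\bar K+\lambda\le2(K+\lambda)$ at every outcome. This implies
$$\tfrac12(K+\bar q)\le w\le\bar q+2K+2\lambda.\tag{4}$$

*Radius.* Condition on everything up to the end of block $m$, and assume (4). Now $\bar q$ and $w$ are fixed, and the entries of block $m+1$ are still i.i.d. Let $\Delta=\|K-\bar q\|_w^2$. The vectors $(\widehat K_n-K)/\sqrt w$ are independent and centered, with covariance at most $\lambda\operatorname{diag}(K/w)\preceq2\lambda\,\mathrm{Id}$. Each inner product in the audit therefore has mean $\Delta$ and variance at most $4\lambda\Delta+4\lambda^2Y$. By Chebyshev's inequality, with probability at least $3/4$ it differs from $\Delta$ by at most
$$4\sqrt{\lambda\Delta}+4\lambda\sqrt Y\le\Delta/2+12\lambda\sqrt Y.$$
By Hoeffding's inequality the median does so too, except with probability $e^{-k/8}$. In that case $\Delta\le\rho\le3\Delta+48\lambda\sqrt Y$, so the returned set contains $K$. The bound on $\rho$ follows because (4) gives
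$$\Delta\le2\sum_y\frac{(K-\bar q)^2}{K+\bar q}\le4\,\mathsf h^2(K,\bar q)\le4\,\mathrm{KL}(K\|\bar q).$$

*Width.* Let $W=\sum_yw\,(V-KV)^2$. Using $w\le3K+2\lambda+(\bar q-K)$, Cauchy–Schwarz and $|V-KV|\le1$, we get
$$W\le3\operatorname{Var}_KV+2\lambda Y+\sqrt{\Delta W}.$$
Hence $W\le6\operatorname{Var}_KV+4\lambda Y+\rho$. Every $K'$ in the set satisfies $|K'V-KV|\le\|K'-K\|_w\sqrt W\le2\sqrt{\rho W}$, which gives (3). □

The next lemma converts widths into regret. It holds for any block parameter $k\ge1$ and any confidence sets in Algorithm 1.

**Lemma A.2.** *Let $\mathcal G_\ell$ be events determined before episode $\ell$, with $\mathbb P(\mathcal G_\ell)\ge1-1/L$. Let $\rho_{x,m},\eta_{x,m}\ge0$ be random variables. Suppose that on $\mathcal G_\ell$ each $\mathcal K_x^\ell$ has width $(\rho_{x,m},\eta_{x,m})$, where $m$ is the open block of $x$ at the start of the episode. Put*
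$$R=\mathbb E\sum_{x,\,m\le M}k2^m\rho_{x,m},\qquad H=\mathbb E\sum_{x,\,m\le M}k2^m\eta_{x,m}.$$
*Then $\mathcal R(L,\mathcal E)\lesssim T\sqrt{(L+H)(R+XM)}$.*

*Proof.* Call a step an *interruption* if it completes a block or if its reward differs from the one predicted by $r'$. The second can happen only at a pair $(i,a)$ not seen in earlier episodes. So at most $XM+IA\le2XM$ episodes are interrupted.

Condition on the data before an episode in which $\mathcal G_\ell$ holds. Let $\tau$ be its first interruption, with $\tau=T$ if there is none. Let $V_t(y_{1:t})\in[0,1]$ be the expected total return of $\pi^\ell$ in the model $(K',r')$ given $y_{1:t}$, divided by $T$. It is defined for every sequence by backward recursion. For $t\le\tau$, the model and the real episode use the same row $x_t$. Define
$$\delta_t=(K'_{x_t}-K_{x_t})V_t(y_{<t},\cdot),\qquad v_t=\operatorname{Var}_{K_{x_t}}V_t(y_{<t},\cdot).$$
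Under the true law, $\mathbb E[V_t\mid y_{<t}]=V_{t-1}-\delta_t$. Consequently $v_t\le\mathbb E[V_t^2\mid y_{<t}]-V_{t-1}^2+2|\delta_t|$. The event $\{t\le\tau\}$ is determined by $y_{<t}$, so both relations telescope:
$$V_0-\mathbb EV_\tau=\mathbb E\sum_{t\le\tau}\delta_t,\qquad\mathbb E\sum_{t\le\tau}v_t\le1+2\,\mathbb E\sum_{t\le\tau}|\delta_t|.\tag{5}$$

Optimism gives $\mathcal J(\pi^*,\mathcal E)\le TV_0+1/L$. In an uninterrupted episode the real return equals $TV_\tau$. Summing over episodes, and charging $T$ whenever $\mathcal G_\ell$ fails, we get
$$\mathcal R/T\le F+2XM+2,\qquad\text{where }F=\mathbb E\sum_\ell\mathbf 1_{\mathcal G_\ell}\sum_{t\le\tau}|\delta_t|.$$

Every step counted in $F$ belongs to the block that was open when its episode began, and block $m$ has $k2^m$ visits. Thus (3), (5) and Cauchy–Schwarz give
$$F\le5\sqrt{R(L+2F+H)}+2R\le5\sqrt{R(L+H)}+F/2+27R.$$
So $\mathcal R/T\le10\sqrt{R(L+H)}+54R+4XM$. The claim follows from $\mathcal R/T\le L$ and $\min\{L,z\}\le\sqrt{Lz}$. □

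To prove the theorem, call a completed audit *accurate* if the conclusion of Lemma A.1 holds. Let $\mathcal G_\ell$ be the event that all audits completed before episode $\ell$ are accurate. It fails with probability at most $3XMYe^{-k/8}\le1/L$.

For blocks $0$ and $1$, use width $(1,0)$. For block $m+2$, use the width from audit $(x,m)$ if that audit is completed and accurate, and use $(0,0)$ otherwise. By convexity, $k2^m\,\mathrm{KL}(K_x\|\bar q)$ is at most the forecaster's total KL loss on block $m$ of row $x$. These blocks are disjoint, so
$$R\le3kX+48\,\mathcal C(\mathcal E)+192\,kMX\sqrt Y,\qquad H\le4kMXY.$$
Since $k,M\lesssim\Lambda$, Lemma A.2 gives the first claim.

For the posterior forecaster, the prior expectation of $\mathrm{KL}(K_{x_j}\|q_j)$ is $\mathbb I(\mathcal E;y_j\mid\text{earlier data})$. The chain rule gives $\mathbb E\,\mathcal C(\mathcal E)\le\mathbb I(\mathcal E;\mathcal D)$, and Jensen's inequality gives the second claim. □

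## B. Proof of Theorem 5.2

Consider a sequence of $n$ symbols from an alphabet of size $b$. The uniform mixture of i.i.d. laws gives its type class probability $\binom{n+b-1}{b-1}^{-1}\ge(n+1)^{-b}$. The mixture and every i.i.d. law are uniform on that class. So the mixture gives the sequence at least $(n+1)^{-b}$ times its probability under any i.i.d. law.

For a fixed sequence of rows and outcomes,
$$\prod_jK_{x_j}(y_j)=\sum_{s_1,\dots,s_{LT}}\prod_jp(s_j\mid x_j)\,\mathbf 1[g(s_j)=i_j]\,f(o_j\mid s_j).$$
The product $\prod_jq_j(y_j)$ of the tabular forecasts is the average of this expression over the forecaster's prior. In each summand, apply the preceding observation to the $X$ rows of $p$ and the $S$ rows of $f$. The true $g$ has prior mass $I^{-S}$, so
$$\prod_jq_j(y_j)\ge I^{-S}(LT+1)^{-XS-SO}\prod_jK_{x_j}(y_j).$$
Taking logarithms and expectations gives $\mathcal C(\mathcal E)\lesssim\Lambda(SIA+SO)$. Substituting into Theorem 5.1, with $X\sqrt Y\le2I^{3/2}A\sqrt O$, proves the result. □

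## C. Proof of Theorem 5.3

Put $\beta=6(1+\iota)$, so that $6\le\beta\lesssim S\Lambda_0$.

**Lemma C.1.** *With probability at least $1-1/L$, the following holds for every test and at all times. The true parameter $\theta^*$ passes, and every passing $\theta$ satisfies $\sum_j\mathsf h^2(P^j_\theta,P^j_{\theta^*})\le\beta$.*

*Proof.* Fix a test $(x,a)$ and let $N=LT$. Replace each value of $r'$ outside the range of the true $r(\cdot,a)$ by one dummy symbol. This changes neither the likelihood nor the Hellinger distance to the truth. Then round each entry of $p'$ up to a multiple of $1/(SN)$. There are at most $\mathcal N=(S+1)^S(SN+1)^S$ rounded candidates. Each defines measures $\bar P^j\ge P^j_\theta$ of mass at most $1+1/N$.

Let $\xi_j=\bar P^j(z_j)/P^j_{\theta^*}(z_j)$ and $\nu_j=\sum_z\sqrt{\bar P^j(z)P^j_{\theta^*}(z)}$. Both $\prod_j\xi_j/(1+1/N)$, with one denominator per factor, and $\prod_j\sqrt{\xi_j}\,e^{1-\nu_j}$ are nonnegative supermartingales. By Ville's inequality, except with probability $2\mathcal Ne^{-\iota}=1/(LXA)$, every rounded candidate satisfies at all times
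$$\sum_j\log\xi_j\le1+\iota,\qquad\sum_j(1-\nu_j)\le\iota-\tfrac12\sum_j\log\xi_j.$$
The first inequality shows that $\theta^*$ passes. If $\theta$ passes, then $\sum_j\log\xi_j\ge-(1+\iota)$, so $\sum_j(1-\nu_j)\le(3\iota+1)/2$. Finally,
$$\mathsf h^2(\bar P^j,P^j_{\theta^*})\le2(1-\nu_j)+1/N,\qquad\mathsf h^2(P^j_\theta,\bar P^j)\le1/N.$$
The triangle inequality gives a total of at most $2(3\iota+2)+2=\beta$. A union bound over the tests finishes the proof. □

Let $\mathcal G_\ell$ be the event that these conclusions hold at the start of episode $\ell$.

### C.1. Part (a)

The identity $K'-K=2\sqrt K(\sqrt{K'}-\sqrt K)+(\sqrt{K'}-\sqrt K)^2$ gives
$$|K'V-KV|\le2\sqrt{\mathsf h^2(K',K)\operatorname{Var}_KV}+\mathsf h^2(K',K).$$
Take $k=1$. When block $m$ is open, the row has been visited at least $2^m-1$ times. On $\mathcal G_\ell$ its confidence set therefore has width $(2\beta2^{-m},0)$; for $m=0$ this is trivial. Lemma A.2 with $H=0$ and $R\le2\beta X(M+1)$ proves the claim. □

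### C.2. Part (b)

Consider an episode in which $\mathcal G_\ell$ holds, with optimistic model $(p',r')$. For each $(x,a)$ define a seminorm on $\mathbb R^{\mathcal S}$ by
$$\mathsf N(\phi)=\sum_v\Big|\sum_s\big(p'(s\mid x)\mathbf 1[r'(s,a)=v]-p(s\mid x)\mathbf 1[r(s,a)=v]\big)\phi(s)\Big|,$$
and put $d_{x,a}(y)=\mathsf N(\phi_y)$. Outcomes with $\phi_y=0$ are discarded, and $0/0=0$.

Let $\mathsf a_t(y)$ be the action that the policy would take at step $t$ after outcome $y$. Given the past, the laws of $(y_t,r_t)$ in the two models differ in total variation by at most
$$\epsilon_t=\sum_y\min\{K_{x_t}(y),\,d_{x_t,\mathsf a_t(y)}(y)\}.$$
Couple the two episodes step by step, and let $\tau$ be the last $t\le T$ with $\epsilon_1+\dots+\epsilon_t\le1$. The episodes differ with probability at most $\mathbb E\sum_{t\le\tau}\epsilon_t+\mathbb P(\tau<T)$, computed under the true law. Each term is at most $\mathbb E\min\{1,\sum_t\epsilon_t\}$. By optimism,
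$$\mathcal R\le2T\,\mathbb E\Phi+T+1,\qquad\text{where }\Phi=\sum_\ell\mathbf 1_{\mathcal G_\ell}\min\Big\{1,\sum_t\epsilon_t\Big\}.\tag{6}$$

Say that a step *uses* $(x,a,y)$ if its row is $x$ and $\mathsf a_t(y)=a$. Let $n(x,a,y)$ count the uses in earlier episodes. Abbreviate $K=K_x(y)$ and $d=d_{x,a}(y)$. By Cauchy–Schwarz over reward values, each use contributes at least $d^2/(2K+2K'_x(y))$ to the Hellinger sum in Lemma C.1. Since $K'_x(y)\le K+d$, we obtain
$$\sum_yn(x,a,y)\frac{d^2}{K+d}\le4\beta\qquad\text{for every }(x,a).\tag{7}$$
We also use the following inequality, valid for all $K,d\ge0$:
$$\min\{K,d\}\le\sqrt{2K\cdot d^2/(K+d)}.\tag{8}$$
We now bound $\Phi$ in two ways.

**Counting uses.** A triple is used at most $2T$ times during episodes that begin with $n<T$. These uses contribute at most $\min\{L,2TXA\}\le\sqrt{2LTXA}$ to $\Phi$.

By (7), (8) and Cauchy–Schwarz, the other uses at step $t$ contribute at most $\sqrt{8A\beta\sum K/n}$, where the sum is over those uses. If $n\ge T$ and an episode adds $n'\le T$ uses, then $n'/n\le2\log(1+n'/n)$. The sums $\sum K/n$ therefore total at most $2XA\log L$ over all steps. Cauchy–Schwarz over the $LT$ steps gives
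$$\Phi\le\sqrt{2LTXA}+4A\sqrt{\beta LTX\log L}.\tag{9}$$

**Using linearity.** For each $(x,a)$, define matrices with $\Sigma_1=\mathrm{Id}$ as follows. For each use of $(x,a,y)$ in episode $\ell$, put
$$b=\|\phi_y\|_{\Sigma_\ell^{-1}},\qquad\omega=K_x(y)+\sqrt\beta\,b.$$
Obtain $\Sigma_{\ell+1}$ from $\Sigma_\ell$ by adding $\phi_y\phi_y^\top/\omega$ for every such use.

We claim that on $\mathcal G_\ell$ the number $\kappa=\sup_{\phi\ne0}\mathsf N(\phi)/\|\phi\|_{\Sigma_\ell^{-1}}$ is at most $5\sqrt\beta$. Expand $\phi=\Sigma_\ell\Sigma_\ell^{-1}\phi$ as a combination of the coordinate vectors and the vectors $\phi_y$ from earlier uses. The seminorms of the coordinate vectors sum to at most $2$. The triangle inequality and Cauchy–Schwarz therefore give
$$\kappa^2\le4+\sum_{\text{earlier uses}}d^2/\omega.$$
The matrices increase with $\ell$, so $d\le\kappa b$ at every earlier use. If $\kappa\ge\sqrt\beta$, then $K+d\le\omega\kappa/\sqrt\beta$. Now (7) gives $\kappa^2\le4+4\kappa\sqrt\beta\le5\kappa\sqrt\beta$, which proves the claim.

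Let $\Gamma_\ell$ be the sum of $b^2/\omega$ over all uses in episode $\ell$. The claim and (8) give $\min\{K,d\}\le5\sqrt{2\beta Kb^2/\omega}$, and hence $\sum_t\epsilon_t\le\sqrt{50\beta T\Gamma_\ell}$. Also,
$$\min\{1,\Gamma_\ell\}\le2\log(1+\Gamma_\ell)\le2\sum_{x,a}\log\frac{\det\Sigma_{\ell+1}}{\det\Sigma_\ell}.$$
Let $\mu\ge1$ be the largest eigenvalue of one of the final matrices. Each of its terms has $\omega\ge\|\phi_y\|_2/\sqrt\mu$, and $\sum_y\|\phi_y\|_2\le S$. Hence $\mu\le1+LTS\sqrt\mu$, and its log-determinant is at most $2S\log(1+LTS)$. Cauchy–Schwarz over episodes gives
$$\Phi\le\sqrt{200\,\beta LTXAS\log(1+LTS)}.\tag{10}$$
Substituting the smaller of (9) and (10) into (6) proves part (b). □

## D. Proof of Theorem 5.4

We give one prior for each term of $D$ and use the one whose term is largest. Let $\alpha=\lfloor\log_2A\rfloor$. Let $J$ and $J'$ be the largest powers of two not exceeding $I/16$ and $I/(16\alpha)$, respectively.

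### D.1. A Guessing Game

Certain rows, called *gates*, lead into the following game. After gate $\gamma$, the environment draws a privileged value $(j,b)\in\{0,1\}^{\log_2J}\times\{\pm1\}$ and an observation $(u,\zeta)\in[U]\times\{\pm1\}$, where $2U\le O$. Their joint law is
$$\frac{1+\varepsilon\,b\,\zeta\,\sigma(\gamma,j,u)}{4JU},\qquad\sigma(\gamma,j,u)\in\{-1,0,1\},\quad0<\varepsilon\le1.\tag{11}$$
The environment then spells out $j$. Each subsequent state stores $b$ and the unread suffix of $j$, emits the first bit of that suffix, and drops it. When the suffix is empty, the agent's action is read as a guess of $b$. A correct guess leads to an absorbing state with reward $1$, and a wrong guess to an absorbing losing state. All other rewards are zero.

The triple $(j,u,\zeta)$ is uniform whatever $\sigma$ is. No guess wins with probability above $(1+\varepsilon)/2$, and the guess $\zeta\sigma$ attains this value when $\sigma\ne0$.

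The game uses at most $6J+2$ privileged values. Each of the $2J$ entry values $(j,b)$ will carry at most $S/I$ hidden states, and every other privileged value will carry one. This needs at most $I+S/8\le S$ hidden states, and we pad with unreachable states to obtain the exact sizes. Transitions depend only on privileged values, so Assumption 3.1 holds. In all constructions below, the guess occurs by step $\alpha+2\log_2J+3\le T/2$. A win is therefore worth a fixed amount of at least $T/2$.

### D.2. The Testing Term

Let $U=\lfloor O/2\rfloor$. The agent steers down a binary tree with $J$ leaves, and every pair of a leaf and an action is a gate. There are $G=JA\ge8$ gates and at most $8J+2\le I$ privileged values.

Draw a gate $\gamma^*$ uniformly. Let $\sigma(\gamma^*,\cdot,\cdot)$ consist of independent uniform signs, and let $\sigma=0$ at all other gates. Two hidden states per entry value realize (11). One is reached from $\gamma^*$ and has the biased emission, and the other emits uniformly.

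Let $N_\gamma$ count the uses of gate $\gamma$. Other gates win with probability $1/2$, so the regret is at least $(T\varepsilon/4)\,\mathbb E[L-N_{\gamma^*}]$. Set
$$n=\lfloor4L/G\rfloor\le L/2,\qquad\varepsilon^2=\min\{1,\,G\sqrt{JU}/(8L)\}.$$
In the null environment $\sigma\equiv0$, Markov's inequality gives $\mathbb P(N_\gamma>n)\le1/4$ on average over $\gamma$.

The event $\{N_\gamma\le n\}$ depends on the outcomes of gate $\gamma$ only through the first $n$ of them. When $\gamma^*=\gamma$, the $\chi^2$ divergence of these $n$ outcomes from their null law satisfies
$$1+\chi^2=\mathbb E_{\sigma,\sigma'}\Big(1+\frac{\varepsilon^2\langle\sigma,\sigma'\rangle}{JU}\Big)^n\le\exp\Big(\frac{n^2\varepsilon^4}{2JU}\Big)\le e^{1/8}.$$
Here $\sigma$ and $\sigma'$ are independent uniform vectors in $\{\pm1\}^{JU}$. The total variation distance is therefore below $1/4$, and $\mathbb P(N_{\gamma^*}\le L/2)\ge1/2$. It follows that
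$$\mathcal{BR}(L)\ge TL\varepsilon/16\gtrsim T\min\Big\{L,\sqrt{LI^{3/2}A\sqrt O}\Big\}.$$

### D.3. The Two Parameter Terms

Here the environment chooses the gate and makes it costly to take another. Label $2^\alpha$ of the actions by strings in $\{0,1\}^\alpha$.

The initial state contains a uniform pair $(c,z)\in[\alpha]\times\{0,1\}$, which is kept until the gate. At each step $t\le\alpha$, the state emits $z$ if $t=c$ and a fair bit otherwise. The agent thus sees a uniform label $\bar a$. Given this label, $c$ is uniform and $z=\bar a_c$.

Next, the environment descends at random through a binary tree with $J'$ leaves and emits each turn. At the leaf, an action whose label has $c$th bit equal to $z$ passes through the gate $\gamma=(\text{leaf},\text{action})$. Every other action leads to the losing state. Rows that differ only in $(c,z)$ count as the same gate. There are $G=J'2^\alpha\ge IA/(64\alpha)$ gates, and the number of privileged values is at most $6J+2+2\alpha^2+4\alpha J'\le I$.

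We use two priors, each specified by $d$ independent uniform signs.

- **Transitions.** Take $U=\lfloor S/(2I)\rfloor$ and let all entries of $\sigma$ be independent. The hidden entry state is $(j,b,u,\zeta)$, and it emits $(u,\zeta)$. Then $f$ and $g$ are known, and $d=GJU\gtrsim SIA/\alpha$.
- **Emissions.** Take $U=\lfloor O/2\rfloor$. Divide the gates into $Q$ equal classes, where $Q$ is the largest power of two not exceeding $\min\{S/I,G\}$. Let $\sigma$ depend on $\gamma$ only through its class. The hidden entry state is $(j,b,\text{class})$, and its emission carries the bias. Since $S/I\le IA\le64\alpha G$, we have $d=QJU\gtrsim SO/\alpha$.

In both priors, every sign governs equally many triples $(\gamma,j,u)$. Set $\varepsilon=\min\{1/\alpha,\sqrt{d/(8L)}\}$.

Condition on the data before an episode and on the agent's own randomness. Let $m_1,\dots,m_d$ be the posterior means of the signs. If the agent departs from $\bar a$, it passes with probability at most $1-1/\alpha$. It then wins with overall probability at most $(1-1/\alpha)(1+\varepsilon)/2\le1/2$. If it plays $\bar a$ and the resulting triple is governed by sign $\nu$, it wins with posterior probability at most $(1+\varepsilon|m_\nu|)/2$. The announced gate is uniform, so the agent wins with probability at most
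$$\frac12+\frac{\varepsilon}{2d}\sum_\nu|m_\nu|.$$

Each episode passes through at most one gate, and (11) has KL divergence at most $\varepsilon^2$ from the uniform law. The data therefore contain at most $L\varepsilon^2$ nats of information about the signs. By independence of the signs and Pinsker's inequality, $\sum_\nu\mathbb Em_\nu^2\le2L\varepsilon^2\le d/4$. Hence $d^{-1}\sum_\nu\mathbb E|m_\nu|\le1/2$.

The optimal policy wins with probability $(1+\varepsilon)/2$, so $\mathcal{BR}(L)\ge TL\varepsilon/8$. This gives the terms $SIA$ and $SO$, and the first of the two priors also proves the statement for known $f$ and $g$. □

**Remark D.1.** Under the transition prior, $(i_t,o_t)$ determines $s_t$, so the problem is hindsight observable. With $A=O=2$, $S=2I$ and $T$ of order $\log S$, its regret is at least of order $TS\sqrt L$ for $L\ge S^2$. Theorem 4.2 of Lee et al. (2023) states a leading term $\widetilde O(\sqrt{(SOT^5+SAT^4)L})$ for that setting. The two are incompatible if the terms omitted there are polynomial in the sizes and logarithmic in $L$. None of our proofs uses that theorem.

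**Remark D.2.** Theorem 5.3(a) cannot be extended to general rewards. Let every gate of Appendix D.2 lead to one privileged value with three identically emitting hidden states, followed by the losing state. Give these states rewards $0$, $1$ and $\mathbf 1[a=a^*]$. Enter them with probabilities $(\frac12-\varepsilon,\frac12,\varepsilon)$ from $\gamma^*$ and $(\frac12,\frac12,0)$ from every other gate. For uniform $(\gamma^*,a^*)$ this is a Bernoulli bandit with $JA^2$ arms, one of which is better by $\varepsilon$. With $n$ such arms and a suitable $\varepsilon$, every algorithm has regret $\gtrsim\min\{L,\sqrt{nL}\}$ (Auer et al., 2002, Theorem 5.1 and its proof). The regret is therefore $\gtrsim\sqrt{LIA^2}$ for $L\ge IA^2$.
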